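# A $2(k-1+1/k)$ integrality gap bound for $k$-hypergraph demand matching with $k\ge10$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-hypergraph demand matching, each edge has at most $k$ vertices and a demand, and we seek a maximum-weight set of edges that respects the vertex capacities. Assume, as usual, that each edge is feasible on its own. The natural LP relaxation is known to have integrality gap at most $k-1+1/k$ for unit demands and at most $2k$ in general. For every $k\ge10$ we give a polynomial-time $2(k-1+1/k)$-approximation relative to this LP. For the same $k$, we prove that the integrality gap equals $2(k-1+1/k)$ if and only if a projective plane of order $k-1$ exists. The cases $3\le k\le9$ remain open.

## 1 Introduction

Rounding a fractional knapsack solution can lose a factor of $2$. Rounding a fractional matching in a $k$-uniform hypergraph can lose a factor of $k-1+1/k$, as it does in a projective plane. Hypergraph demand matching contains both problems, and a projective plane with suitable equal demands loses the product of the two factors.

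We ask whether unequal demands can do any further harm. The question lies between the two results of Parekh and Pritchard [15]. They obtain $k-1+1/k$ for unit demands by ordering the edges according to the structure of an extreme point. They obtain $2k$ for general demands by ordering the edges by demand. These orderings can disagree completely, so it is unclear whether the saving in the first result survives in the second.

**Problem definition.** We are given a hypergraph $(V,E)$ with $|e|\le k$ for each edge $e$, weights $w_e$, positive integer demands $d_e$, and positive integer capacities $b_v$. Let $\delta(v)$ be the set of edges containing $v$. The *natural relaxation* is
$$\max\Big\{w\cdot x\;:\;\sum_{e\in\delta(v)}d_ex_e\le b_v\ \ \forall v\in V,\quad 0\le x\le1\Big\},$$
and a set of edges is *feasible* if its indicator vector satisfies these constraints. Throughout we make the *no-clipping* assumption that $d_e\le b_v$ whenever $v\in e$; without it the integrality gap is unbounded. We write $x(S)=\sum_{e\in S}x_e$ and $(y)_+=\max\{y,0\}$.

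**Our technique.** Iterative packing and fractional local ratio both need an edge that is obstructed by little fractional mass. We find one by averaging over all edges, giving $e$ the multiplier $x_ed_e^{-1/11}$. The factor $x_e$ lets us exploit the sparsity of an extreme point. The factor $d_e^{-1/11}$ replaces the ordering by demand with a mild preference for small demands.

The two factors conflict when an edge's value is determined by a constraint in which its demand is minute. We resolve this by working over a slightly larger polytope, in which such edges may overload a vertex by less than one percent. The integral solutions we return violate no capacity.

**Our results.** Let $k\ge10$. We give a deterministic polynomial-time $2(k-1+1/k)$-approximation relative to the natural relaxation (Theorem 1). We then show that on hypergraphs containing no projective plane of order $k-1$, the integrality gap is smaller by a positive amount depending only on $k$ (Theorem 2). This second result is existential.

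Hence, for $k\ge10$, the gap is exactly $2(k-1+1/k)$ if and only if such a plane exists. In particular, this determines the gap whenever $k-1\ge9$ is a prime power. Our numerical estimates do not cover $3\le k\le9$, and we make no claim for those values.

**Related work.** Shepherd and Vetta [16] introduced demand matching in graphs. Parekh [14] showed that the gap is $3$ for $k=2$, and that it lies between $2(k-1+1/k)$ and $2k$ in general. Pan and Goemans [13] list these as the best known bounds in 2026. A lower bound of $2k-1$, due to Bansal et al. [1], is quoted for demand matching in [15]. That example is a general $k$-column-sparse packing program, in which the nonzero entries of a column may differ. Theorem 1 shows that demand matching cannot reach $2k-1$ when $k\ge10$.

For matchings, the bound $k-1+1/k$ is due to Füredi [6] in the unweighted case and to Füredi, Kahn and Seymour [7] in the weighted case. Füredi also improved the unweighted bound in the absence of projective planes. Chan and Lau [4] made the weighted bound algorithmic, and it was extended to $b$-matchings in [15] and to matchoids by Cong and Zhao [5].

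Other methods need not respect the gap of the natural relaxation. Goemans and Pan [8] beat $3$ for graphs with a stronger LP, and weighted $k$-set packing has a $(1/4+o(1))k$-approximation [17]. For general column-sparse programs, Brubach et al. [3] obtain $2k+o(k)$.

We borrow the fractional local ratio method from [2,4], and our blocking coefficients are a variant of the weights in [15]. Counting tight constraints at an extreme point follows [4,6,7]. Our larger polytope draws on demand grouping [9] and iterative relaxation [11]. The last step of Section 4 is modelled on Lovász's proof of Brooks' theorem [12].

## 2 Local ratio over an enlarged relaxation

Fix $k\ge10$ and put
$$\rho=2\Big(k-1+\frac1k\Big),\qquad \tau=\frac2k\le0.2,\qquad c=(k-1)\tau^2\le0.36,\qquad \Delta=2^{-7}.$$
Note that $\rho/k=2-c/2$. We may assume that every edge $e$ has exactly $k$ vertices, by adding private vertices of capacity $d_e$.

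The *size* of $e$ at $v\in e$ is $r_{ve}=d_e/b_v\in(0,1]$. Its *level* at $v$ is $0$ if $r_{ve}>2^{-10}$, and is $j\ge1$ if $2^{-10-j}<r_{ve}\le2^{-9-j}$. Let $P(E)$ consist of all $x\in[0,1]^E$ such that
$$\sum_{e\in\delta(v)\text{ of level at most }j}r_{ve}x_e\ \le\ 1+\Delta(1-2^{-j})$$
for every $v$ and every integer $0\le j\le\log_2b_v$. We call this constraint *row $(v,j)$*. The polytope $P(E)$ has polynomial size, is closed under decreasing coordinates towards zero, and contains the natural relaxation.

For distinct $e,f\in\delta(v)$ define
$$K_v(e,f)=\min\Big\{1,\frac{r_{vf}}{1-r_{ve}}\Big\},$$
interpreted as $1$ if $r_{ve}=1$. Define $a_e\in\mathbb R^E$ by $a_e(e)=1$ and $a_e(f)=\sum_{v\in e\cap f}K_v(e,f)$ for $f\ne e$.

**Proposition 1.** *If $F$ is feasible and $F\cup\{e\}$ is not, then $a_e(F)\ge1$.*

*Proof.* At some $v\in e$, the sizes of the edges of $F\cap\delta(v)$ sum to more than $1-r_{ve}$. Their coefficients $K_v(e,\cdot)$ therefore sum to at least $1$. □

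Given $x\in P(E)$, let
$$B_v(e)=\sum_{f\in\delta(v)-e}K_v(e,f)x_f,\qquad \operatorname{cost}(e)=a_e\cdot x=x_e+\sum_{v\in e}B_v(e).$$
The algorithm rests on the following lemma.

**Lemma 1.** *If $E\neq\emptyset$ and $x$ is an extreme point of $P(E)$ with all coordinates positive, then some edge has cost at most $\rho$.*

**Algorithm 1** $\mathrm{PACK}(E,w)$

1. Delete all edges of nonpositive weight. If none remain, return $\emptyset$.
2. Find an extreme point $x$ of $P(E)$ maximizing $w\cdot x$, and delete all edges with $x_e=0$.
3. Choose $e$ with $\operatorname{cost}(e)\le\rho$.
4. Let $F'=\mathrm{PACK}(E-e,\ w-w_ea_e)$.
5. Add $e$ to $F'$ if this preserves feasibility, and return the result.

**Pricing the edges.** Let $x$ be as in Lemma 1, and call $e$ *fractional* if $x_e<1$. The tight rows, restricted to the fractional edges, have full column rank. Choose a nonsingular square submatrix using all these columns, and a nonzero term of its determinant. This assigns each fractional edge to a tight row in which it occurs, with no row used twice. Let $T_v$ be the set of edges assigned to rows at $v$.

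Each edge has a *price* $g(x_e)$, where
$$g(y)=c-(k-1)(\tau-y)_+^2\quad(0<y<1),\qquad g(1)=0.$$
The vertex to which an edge is assigned will pay its price, and each of the edge's $k$ vertices receives an equal share in return. Accordingly, define the *surplus* of $e$ at $v$ by
$$S_v(e)=\frac{\rho-x_e}{k}+\frac{g(x_e)}{kx_e}-B_v(e),$$
so that
$$\sum_{v\in e}x_eS_v(e)=g(x_e)+x_e\big(\rho-\operatorname{cost}(e)\big).\tag{1}$$
Setting $\varepsilon_e=g(x_e)/(kx_e)+(1-1/k)x_e-c$, we can write
$$S_v(e)=2-x_e-B_v(e)+c/2+\varepsilon_e.\tag{2}$$
Direct calculation gives $x_e\varepsilon_e=(1-1/k)(x_e-\tau)_+^2$ for fractional $e$, and $\varepsilon_e=1-1/k-c\ge0.54$ when $x_e=1$. In particular, $0\le\varepsilon_e\le1$.

The next lemma says that every vertex can pay. It is proved in Section 3. The terms involving $\zeta$ are needed only in Section 4.

**Lemma 2.** *There is a constant $\zeta>0$, depending only on $k$, such that for every vertex $v$, with $\varphi_e=(2r_{ve})^{-1/11}$,*
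$$\sum_{e\in\delta(v)}\varphi_ex_eS_v(e)\ \ge\ \sum_{t\in T_v}\varphi_t\Big(g(x_t)+\zeta(\tau-x_t)_+^2\Big)+\zeta\sum_{e\in\delta(v)}\varphi_ex_e\big(|2r_{ve}-1|+\varepsilon_e\big).$$

*Proof of Lemma 1.* Multiply the inequality at $v$ by $(2/b_v)^{1/11}$. This turns $\varphi_e$ into $\pi_e=d_e^{-1/11}$, which does not depend on $v$. Here we use that an edge has the same demand at all its vertices.

Now sum over $v$ and apply (1). Each fractional edge lies in exactly one $T_v$, and the other edges have price zero, so the prices cancel. We obtain
$$\sum_e\pi_ex_e\big(\rho-\operatorname{cost}(e)\big)\ \ge\ \zeta\sum_e\pi_eI_e,\tag{3}$$
where
$$I_e=(\tau-x_e)_+^2+x_e\sum_{v\in e}\big(|2r_{ve}-1|+\varepsilon_e\big)\ge0.$$
Hence some edge has cost at most $\rho$. □

**Approximation guarantee.**

**Theorem 1.** *Let $k\ge10$. Under the no-clipping assumption, Algorithm 1 runs in polynomial time and returns a feasible set whose weight is at least $1/\rho$ times the optimum of the natural relaxation.*

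*Proof.* We show by induction on $|E|$ that the output $F$ satisfies $\rho\,w(F)\ge\max\{w\cdot x:x\in P(E)\}$. The deletions in Lines 1 and 2 do not change this maximum, and the empty case is trivial.

Let $w'=w-w_ea_e$. Since $w'_e=0$ and the restriction of $x$ lies in $P(E-e)$, induction gives $\rho\,w'(F)\ge w'\cdot x$. Either $e\in F$ or Proposition 1 applies, so $\rho\,a_e(F)\ge\rho\ge a_e\cdot x$. Adding $w_e$ times the second inequality to the first proves the claim.

There are at most $|E|$ recursive calls. In each, the surviving weights do not increase, and their common denominator is multiplied by at most $k$ integers of the form $b_v-d_e$. Thus all the linear programs have polynomial encoding length. □

## 3 Analysis at a single vertex

In this section we prove Lemma 2. Fix $v$ and omit it from the notation. Partition $\delta(v)$ into the *large* edges $L$ with $r_e>1/2$, the *medium* edges $M$ with $2^{-10}<r_e\le1/2$, and the *tiny* edges $N$ with $r_e\le2^{-10}$. Medium and tiny edges are called *small*. The *load* of a set of edges is the sum of $r_ex_e$ over it.

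For $e\in L$ let $h_e=2r_e-1$, and put
$$\beta=\sum_{e\in L}r_ex_e\le1,\qquad H=\sum_{e\in L}h_ex_e.$$
Then $x(L)=2\beta-H\ge\beta\ge H$. For a small edge $f$ put
$$s_f=1-2r_f,\qquad \sigma_f=\frac{s_f}{1-r_f}=2-\frac1{1-r_f},\qquad \theta_f=\frac1{\varphi_f}\le1.$$
We have $s_f\le\sigma_f\le\min\{1,2s_f\}$. Finally, let
$$A_f=\sigma_f(1-\beta)+\max\{H,\sigma_f\beta\},\qquad \mu_f=\min\{H,\sigma_f\beta\},$$
$$Z_f=A_f-\theta_f\mu_f-\sigma_fx_f+c/2+\varepsilon_f.$$
Note that $A_f\ge\sigma_f\ge\mu_f$.

The first step charges each small edge for the obstruction it causes to large edges.

**Claim 1.**
$$\sum_{e\in\delta(v)}\varphi_ex_eS(e)\ \ge\ \sum_{e\in L}\varphi_ex_e\Big(H+\frac c2+\varepsilon_e\Big)+\sum_{f\in M}\varphi_fx_f(Z_f-\sigma_f\Delta)+\sum_{f\in N}\varphi_fx_f(Z_f-0.02).$$

*Proof.* Let $z=(\sum_{e\in\delta(v)}r_ex_e-1)_+$. The rows at $v$ give $z\le\Delta$ and $z\le2^{-10}x(N)$. The small edges have load at most $1+z-\beta$.

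For large $e$ and small $f$ we have
$$K(e,f)\le2r_f+\min\{h_e,s_f\}.$$
Indeed, $K(e,f)\le1=2r_f+s_f$, and $(1-h_e)K(e,f)\le2r_f$ gives $K(e,f)\le2r_f+h_e$. Bounding $K$ by $1$ on pairs of large edges, we get
$$2-x_e-B(e)\ge H-2z-\sum_{f\text{ small}}x_f\min\{h_e,s_f\}.\tag{4}$$
Since $\varphi_e\le1$ on $L$, every small $f$ satisfies
$$\sum_{e\in L}\varphi_ex_e\min\{h_e,s_f\}\le\min\{H,\ s_f(2\beta-H)\}\le\mu_f.\tag{5}$$
For the last inequality, note that $H\ge\sigma_f\beta$ implies $s_f(2\beta-H)\le s_f(2-\sigma_f)\beta=\sigma_f\beta$.

Now consider $B(f)$ for small $f$. The large edges contribute at most
$$\min\Big\{x(L),\frac{\beta}{1-r_f}\Big\}=2\beta-\max\{H,\sigma_f\beta\}.$$
The other small edges contribute at most $(1+z-\beta-r_fx_f)/(1-r_f)$. Therefore
$$2-x_f-B(f)\ge A_f-\sigma_fx_f-\frac z{1-r_f}.\tag{6}$$

Combining (2) with (4)–(6), it remains to account for the terms in $z$. For a large edge, $2z\le4r_ez$. For a medium edge, $1/(1-r_f)\le4r_f+\sigma_f$, so the term is at most $4r_fz+\sigma_f\Delta$. The set $L\cup M$ has load at most $1$. Also $\varphi\le2^{9/11}$ on $L\cup M$, while $\varphi\ge2^{9/11}$ on $N$. Hence
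$$\sum_{e\in L\cup M}\varphi_ex_e\cdot4r_ez\le4\cdot2^{9/11}z\le2^{-8}\sum_{f\in N}\varphi_fx_f.$$
A tiny edge's own term is at most $2\Delta$, and $2\Delta+2^{-8}<0.02$. □

Write $\Sigma_L,\Sigma_M,\Sigma_N$ for the three sums on the right of Claim 1. Let $q=c+1/k$. The definition of $\varepsilon_f$ and $x_f\le1$ give
$$x_f(x_f-\varepsilon_f)\le qx_f-g(x_f)/k\le qx_f.\tag{7}$$

**Rows of positive level.** For tiny $f$,
$$A_f-\theta_f\mu_f\ge\sigma_f(1-\theta_f)\ge(1-2^{-9})(1-2^{-9/11})>0.43.$$
By (7), $-\sigma_fx_f+c/2+\varepsilon_f\ge c/2-q\ge-0.28$. Thus $\Sigma_N\ge0.13\sum_{f\in N}\varphi_fx_f$.

Suppose an edge $t$ is assigned to row $(v,j)$ with $j\ge1$. This row is tight and row $(v,j-1)$ holds, so level $j$ has load at least $2^{-7-j}$. Its edges therefore have total $x$-value at least $4$. Each edge $f$ of level $j$ has $r_f<2r_t$, and so $\varphi_t\le2^{1/11}\varphi_f$. Since $2^{1/11}c<0.4$,
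$$0.1\sum_{f\text{ of level }j}\varphi_fx_f\ \ge\ \varphi_tc=\varphi_t\big(g(x_t)+(k-1)(\tau-x_t)_+^2\big).$$
Different rows draw on different levels, and at least $0.03\sum_{f\in N}\varphi_fx_f$ is left over. As $|2r_f-1|+\varepsilon_f\le2$, the sum $\Sigma_N$ covers all terms of Lemma 2 for rows of positive level, and the last sum there over $N$, provided $\zeta\le0.015$.

**The row of level zero.** From now on $t$ denotes the edge assigned to row $(v,0)$, if there is one. In that case $L\cup M$ has load exactly $1$.

If $t$ exists and is medium, let $y=\min\{x_t,\tau\}$ and $x'_t=x_t-y$. Otherwise let $y=0$, and read all terms containing $y$ as zero. For all other medium edges let $x'_f=x_f$. Define
$$W_f=A_f-\theta_f\mu_f-0.38\,\sigma_f\qquad(f\in M).$$

To estimate $\Sigma_M$, substitute
$$-\sigma_fx_f+\varepsilon_f=-\sigma_f(x_f-\varepsilon_f)+(1-\sigma_f)\varepsilon_f,\qquad c/2=cr_f+cs_f/2,$$
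and apply (7). For $f=t$ we also use $g(x_t)/k\ge cy/2$, which follows from $g(x_t)=(k-1)y(2\tau-y)$. This gives
$$\begin{aligned}\Sigma_M\ge{}&\sum_{f\in M}\varphi_f\Big[cr_fx_f+(1-\sigma_f)\varepsilon_fx_f+x'_f\Big(A_f-\theta_f\mu_f-\sigma_f(q+\Delta)+\frac{cs_f}2\Big)\Big]\\&+\varphi_ty\Big(A_t-\theta_t\mu_t-\sigma_t\Big(q-\frac c2+\Delta\Big)+\frac{cs_t}2\Big).\end{aligned}$$
We have $s_f\ge\sigma_f/2$ and $q+\Delta-c/4<0.378$, so the coefficient of $\varphi_fx'_f$ is at least $W_f+0.002\sigma_f$. We also have $A_t\ge\sigma_t\ge s_t$ and $y\mu_t\le\tau H$, so the last line is at least $\varphi_tys_t(1-1/k-\Delta)-\tau H$.

For large edges, $\varphi_e\ge2^{-1/11}>0.938$ and $\varphi_e\ge1-h_e/11$. Hence
$$\sum_{e\in L}\varphi_ex_e\Big(H+\frac c2\Big)\ge0.938\,\beta H+\max\Big\{\frac c4H,\ c\beta-\frac{6c}{11}H\Big\}.$$
Collect the spare terms as
$$R=\min\{0.003,c/4\}\,H+\sum_{e\in L}\varphi_ex_e\varepsilon_e+\sum_{f\in M}\varphi_f\big(0.002\sigma_fx'_f+(1-\sigma_f)\varepsilon_fx_f\big).$$
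If $t$ does not exist, we obtain
$$\Sigma_L+\Sigma_M\ge R+\Big[0.938\,\beta H+\sum_{f\in M}\varphi_fx'_fW_f\Big].\tag{8}$$
If $t$ exists, we use $c\beta+\sum_{f\in M}\varphi_fcr_fx_f\ge c$ and $6c/11+\tau<0.397$ to obtain
$$\Sigma_L+\Sigma_M\ge R+c+\varphi_tys_t\Big(1-\frac1k-\Delta\Big)+\Big[(0.938\,\beta-0.4)H+\sum_{f\in M}\varphi_fx'_fW_f\Big].\tag{9}$$

**Claim 2.** *In each of (8) and (9), the expression in square brackets is nonnegative.*

*Proof.* We have
$$W_f=\sigma_f(0.62-\beta)+\max\{H,\sigma_f\beta\}-\theta_f\min\{H,\sigma_f\beta\}.$$

Suppose $\beta\le0.45$. The last two terms together are at least $|H-\sigma_f\beta|\ge(H-\sigma_f\beta)/4$. Thus
$$W_f\ge\sigma_f(0.62-1.25\beta)+H/4\ge H/4,$$
which settles (8). In (9) the medium edges have load $1-\beta$, so $x'(M)\ge2(1-\beta)-\tau\ge1.8-2\beta$. The sum is then at least $(0.45-0.5\beta)H$, which suffices.

If $0.45<\beta\le0.62$, then all $W_f\ge0$ and $0.938\beta-0.4>0$.

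Suppose finally that $\beta>0.62$, and let $a=0.62/\beta$. If $H\le\sigma_f\beta$, then $W_f=0.62\sigma_f-\theta_fH\ge H(a-\theta_f)$. Otherwise $W_f\ge\sigma_f\beta(a-\theta_f)$. In both cases
$$W_f\ge-H(\theta_f-a)_+.$$
The maximum of $(1-u)u^n$ on $[0,1]$ is $n^n/(n+1)^{n+1}$. This is below $0.032$ for $n=11$ and below $0.039$ for $n=9$. Using $\varphi_f=2r_f/\theta_f^{12}$ and $u=a/\theta_f$, we get
$$\varphi_f(\theta_f-a)_+=2r_fa^{-11}(1-u)_+u^{11}\le12.4\,\beta^{11}r_f,$$
because $0.62^{11}>0.0052$. The medium edges have load at most $1-\beta$, so it suffices to prove
$$12.4(1-\beta)\beta^{11}\le0.938\,\beta-0.4.$$
On $[0.62,0.7]$ the left side is increasing and below $0.08$, while the right side exceeds $0.18$. On $[0.7,1]$ the left side is at most $0.49\beta^2$. The inequality $0.49\beta^2\le0.938\beta-0.4$ holds at both endpoints, and hence throughout by convexity. □

**Paying the price.** It remains to pay for $t$. If $t$ is large, then
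$$c\ge\varphi_tc=\varphi_tg(x_t)+R',\qquad R'=\varphi_t(k-1)(\tau-x_t)_+^2.$$

Suppose $t$ is medium. Let $\xi=y/\tau$ and $\omega=\sqrt{\theta_t}>2^{-9/22}>0.753$. Since $g(x_t)=c(2\xi-\xi^2)$,
$$\varphi_tg(x_t)=c+\varphi_t\Big(4\Big(1-\frac1k\Big)(1-\omega)y-c(\xi-\omega)^2\Big).$$
The function $1-(1-s)^{1/22}$ is convex, vanishes at $s=0$, and is below $0.247$ at $s=511/512$. As $s_t<511/512$, it follows that $1-\omega\le0.2475\,s_t$. Moreover, $0.99(1-1/k)\le1-1/k-\Delta-0.001$. Therefore
$$c+\varphi_tys_t\Big(1-\frac1k-\Delta\Big)\ge\varphi_tg(x_t)+R',\qquad R'=\varphi_t\big(0.001\,ys_t+c(\xi-\omega)^2\big).$$

Set $R'=0$ if $t$ does not exist. By Claim 2, in every case $\Sigma_L+\Sigma_M$ pays for row $(v,0)$ and leaves at least $R+R'$. We finish by checking that each remaining error term of Lemma 2 is $O_k(R+R')$, where the constant depends only on $k$.

- For large edges, $\sum_{e\in L}\varphi_ex_e(h_e+\varepsilon_e)\le H+\sum_{e\in L}\varphi_ex_e\varepsilon_e=O_k(R)$.
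- For medium edges, $s_f+\varepsilon_f\le3s_f+(1-\sigma_f)\varepsilon_f$. After weighting by $\varphi_fx_f$, the sum is $O_k(R+R')$.
- For large $t$, we have $\varphi_t(\tau-x_t)_+^2\le R'$.
- For medium $t$, we have $(\tau-x_t)_+=\tau(1-\xi)$. If $\xi\le1/2$, then $\omega-\xi\ge1/4$. If $\xi>1/2$, then $y\ge1/k$ and $1-\xi\le|\xi-\omega|+s_t$, so $(1-\xi)^2\le2(\xi-\omega)^2+2kys_t$. Either way $\varphi_t(\tau-x_t)_+^2=O_k(R')$.

A sufficiently small $\zeta=\zeta(k)>0$ now gives Lemma 2. □

## 4 Iterative packing without projective planes

Inequality (3) also describes the nearly tight extreme points: in a weighted sense, most of their edges have value close to $2/k$ and sizes close to $1/2$. We use this to improve the bound when no projective plane is present.

**Theorem 2.** *For each $k\ge10$ there is an $\eta>0$ with the following property. On every no-clipping instance in which no set of edges forms a projective plane of order $k-1$, the natural relaxation has integrality gap at most $\rho-\eta$.*

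Put
$$\alpha=\frac1{100k^2},\qquad \eta=\min\Big\{\frac\tau{100},\ \frac{\zeta\alpha^2\tau^2}{2(1+4k^4)}\Big\},\qquad \rho'=\rho-\eta.$$
Let $x$ be as in Lemma 1. Call $e$ *regular* if $|x_e-\tau|\le\alpha\tau$ and $|2r_{ve}-1|\le\alpha$ for all $v\in e$. We use three facts.

- A vertex $v$ lies in at most $k$ regular edges. This follows from row $(v,0)$, since $(1+1/k)(1-\alpha)^2>1$.
- Distinct regular edges $e,f\in\delta(v)$ have $K_v(e,f)\ge1-2\alpha$.
- An irregular edge has $I_e\ge\alpha^2\tau^2/2$. This follows from the definition of $I_e$ and the formulas for $\varepsilon_e$ after (2).

Two edges are *neighbors* if they intersect. Distances below refer to this relation.

**Lemma 3.** *If every edge has cost greater than $\rho'$, then there is an edge $e$ such that all edges at distance at most $2$ from $e$, including $e$, are regular.*

*Proof.* Suppose not, and map each regular edge to a nearest irregular edge, which is at distance at most $2$. An irregular edge is the image of at most $k^2+k^4\le2k^4$ edges.

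If a regular edge $f$ meets an edge $f'$ at $v$, then $d_{f'}\le b_v\le3d_f$. So the value of $\pi$ on a regular edge is at most $9^{1/11}<2$ times its value on the image. Writing $J$ for the set of irregular edges, we have $\pi(E)\le(1+4k^4)\pi(J)$. But (3) gives $\eta\,\pi(E)>\zeta\alpha^2\tau^2\pi(J)/2$, contrary to the choice of $\eta$. □

*Proof of Theorem 2.* We show that every $x\in P(E)$ can be written as $\sum_i\lambda_i\chi^i$, where the $\chi^i$ are indicator vectors of feasible sets, $\lambda\ge0$, and $\sum_i\lambda_i=\rho'$. Some $\chi^i$ then has weight at least $w\cdot x/\rho'$.

We use induction on the size of the support; the case $x=0$ is trivial. Every point is a convex combination of extreme points whose supports it contains, so we may assume that $x$ is extreme. Delete the edges with $x_e=0$.

For a nonempty $X\subseteq E$, induction decomposes the vector obtained from $x$ by setting the coordinates in $X$ to zero. For $e\in X$, let $U_e$ index the solutions of this decomposition to which $e$ can be added. Proposition 1 gives
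$$\lambda(U_e)\ge\rho'-\sum_{f\notin X}\min\{1,a_e(f)\}\,x_f.\tag{10}$$
To *pack* $e$ means to add it to solutions of total multiplier $x_e$, splitting solutions into copies as needed. If some edge $e$ has cost at most $\rho'$, then (10) with $X=\{e\}$ lets us pack it, and we are done.

Otherwise take $e$ from Lemma 3. Let $f$ be $e$ or a neighbor of $e$, and let $n_f$ count the pairs $(v,f')$ with $f'\ne f$ and $v\in f\cap f'$. All the edges involved are regular, so $n_f\le k(k-1)$. Since $\rho=\tau(k^2-k+1)$,
$$\operatorname{cost}(f)\le(1+\alpha)\tau(1+n_f)\le(1+\alpha)\rho\le\rho'+0.02\tau.\tag{11}$$
Also $n_e=k(k-1)$, since otherwise $\operatorname{cost}(e)\le(1+\alpha)(\rho-\tau)<\rho'$.

If a neighbor $f$ shares two vertices with $e$, then $a_e(f)\ge2-4\alpha$. Truncating this coefficient at $1$ in (10) saves more than $0.02\tau$, so again we can pack $e$ with $X=\{e\}$. We may therefore assume that $e$ has $k(k-1)$ distinct neighbors.

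Suppose these neighbors pairwise intersect. Together with $e$ they form $k^2-k+1$ pairwise intersecting $k$-sets, with each vertex in at most $k$ of them. Each set must meet the other $k(k-1)$ through its $k$ vertices. Hence any two sets meet exactly once, and each covered vertex lies in exactly $k$ sets. There are then $k^2-k+1$ covered vertices, and counting pairs shows that any two lie in exactly one set. This is a projective plane of order $k-1$. It uses no private padding vertex, so it contradicts the hypothesis.

Thus $e$ has two disjoint neighbors $f$ and $f'$. Take $X=\{e,f,f'\}$. By (10) and (11),
$$\lambda(U_e)\ge x_e+a_e(f)x_f+a_e(f')x_{f'}-0.02\tau\ge2.9\tau,$$
$$\lambda(U_f)\ge x_f+a_f(e)x_e-0.02\tau\ge1.9\tau,$$
and likewise $\lambda(U_{f'})\ge1.9\tau$.

Pack $e$ into the same fraction $x_e/\lambda(U_e)<0.35$ of every solution in $U_e$. The parts of $U_f$ that did not receive $e$ have total multiplier at least $0.65\cdot1.9\tau>x_f$, so we can pack $f$ into them. The same holds for $f'$. Since $f$ and $f'$ are disjoint, packing one does not obstruct the other. This completes the decomposition. □

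**Corollary 1.** *For $k\ge10$, the worst-case integrality gap of the natural relaxation over no-clipping instances equals $2(k-1+1/k)$ if and only if a projective plane of order $k-1$ exists.*

*Proof.* If there is no such plane, apply Theorem 2. If there is one, we use the known example [1,14]. Take the lines as edges, with weight $1$ and demand $D$, and give each point capacity $2D-1$. A feasible set has at most one edge. The fractional solution $x_e=(2-1/D)/k$ has value $(2-1/D)(k-1+1/k)$. Let $D\to\infty$ and apply Theorem 1. □

For example, the gap is exactly $91/5$ for $k=10$. For $k=11$ it is strictly below $222/11$, because there is no plane of order $10$ [10].

**Improvement for $k$-partite instances.** In a projective plane of order $k-1$, no set $W$ of points meets every line exactly once, since this would require $k|W|=k^2-k+1$. For $k\ge10$, Theorem 2 therefore applies to all $k$-partite no-clipping instances.
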